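# The Price of Relativization: $n$ Freeze Clocks for $n$-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The timed mu-calculus $L^{rel}_{\nu,\mu}$ extends $L_{\nu,\mu}$ with relativized (until-like) time modalities, and it is the more expressive logic over the class of all timed automata. This paper determines what these modalities are worth when the number $n$ of automaton clocks is fixed. We assume that constraints compare single clocks with integers, and we compare formulas at initial states. The two logics then coincide, and removing relativization costs exactly $n$ freeze clocks. Every $L^{rel}_{\nu,\mu}$ formula has an unrelativized equivalent with $n$ freeze clocks, which works for all $n$-clock automata whatever their constants. Conversely, one relativized equation without freeze clocks has no unrelativized equivalent with $n-1$ freeze clocks, of any size or alternation depth. For formulas with $k$ freeze clocks we also give a translation that uses $n+2k$, has polynomial size, and preserves alternation-freeness. For TCTL over non-zeno, timelock-free $n$-clock automata, one additional freeze clock is enough.

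## 1 Introduction

A timed automaton is a finite automaton equipped with real-valued clocks [2]. Its properties can be written in TCTL [1, 11] or in a timed modal mu-calculus. The calculus $L_{\nu,\mu}$ [13, 14] has action modalities, fixpoints, the time modalities $\exists$ and $\forall$, and *freeze clocks*, which belong to the formula. Its greatest-fixpoint fragment is $L_\nu$ [12].

The modalities $\exists$ and $\forall$ describe the end of a delay and say nothing about the states passed on the way. Bouyer, Cassez and Laroussinie [3, 4] added an until operator for delays and proved that it increases the expressive power of $L_\nu$. Adding such *relativized* operators to $L_{\nu,\mu}$ gives $L^{rel}_{\nu,\mu}$. Cleaveland, Keiren and Fontana [7], building on [9], show that over general timed automata this logic is strictly stronger than $L_{\nu,\mu}$, and that it contains TCTL while $L_{\nu,\mu}$ does not.

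Proof systems have followed the logic. Fontana and Cleaveland [10] extended the rules of [14] to the relativized operators and obtained a model checker for the alternation-free fragment. Cleaveland and Keiren [6] later gave tableaux for the full calculus. It is observed in [10, Section 5.2] that some common specifications over atomic propositions can be rewritten without relativization. We ask how far such rewriting can go. *If we know only how many clocks the automaton has, can relativization always be removed, and at what cost?* The separations above put no bound on the number of clocks, and we know of no earlier treatment of this question.

This paper answers it for automata with $n$ clocks and arbitrary integer constants, with formulas compared at initial states. Let $k$ be the number of freeze clocks of the given formula.

1. Relativization can be removed in polynomial size with $n+2k$ freeze clocks. The translation preserves alternation-freeness and maps $L^{rel}_\nu$ into $L_\nu$ (Section 3).
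2. If size and alternation may grow, then $n$ freeze clocks suffice for every $k$ (Section 4).
3. Fewer than $n$ do not suffice, even for one fixed equation with $k=0$. Consequently the freeze-clock hierarchy of $L_{\nu,\mu}$ is strict up to level $n$, and level $n$ is all of $L^{rel}_{\nu,\mu}$ (Section 5).
4. For a fragment that covers TCTL on non-zeno, timelock-free automata, $k+1$ freeze clocks suffice for every $n$ (Section 6).

Several ingredients are known. Evaluating an until region by region goes back to [1]. Formula clocks that shadow automaton clocks appear in the characteristic formulas of [12], and periodically reset clocks are a familiar device (see [5]). We also use the elementary relation between strong and weak until, and the game semantics of fixpoints [8]. Two ideas are specific to this paper. In the first translation, the formula guesses the fractional parts of the clocks in such a way that wrong guesses are harmless, and this lets us choose the parity of each new fixpoint. In the lower bound, a well-founded automaton and a cyclic one differ only in what happens at $n$ single instants, and a formula with fewer than $n$ clocks must miss one of them.

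## 2 Background

### 2.1 Timed Automata

**Definition 1 (Timed automaton).** A *clock constraint* is a conjunction of comparisons $u\bowtie d$, where $u$ is a clock, $d\in\mathbb N$ and ${\bowtie}\in\{<,\le,\ge,>\}$. A *timed automaton* has finitely many locations, one of them initial, and a finite set $CX$ of clocks. Each location has a set of atomic propositions and an *invariant*, which is a clock constraint. Each of the finitely many edges has an action, a guard (a clock constraint) and a set of clocks to reset.

We fix a finite alphabet with at least four actions. For $n\ge1$, let $\mathcal{TA}_n$ be the class of timed automata with $CX=\{x_1,\dots,x_n\}$.

A *state* consists of a location and a valuation of $CX\cup Z$ satisfying the invariant, where $Z$ is the set of freeze clocks in use. In the initial state all clocks are $0$, and we assume that this satisfies the invariant. We write $s+\delta$ for $s$ with every clock increased by $\delta\ge0$. The delay $\delta$ is *admissible* if $s+\delta$ is a state, in which case all shorter delays are admissible too. An edge can be taken if its guard holds and the result of its resets is a state.

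Two valuations lie in the same *$K$-region* if the same clocks exceed $K$, and the other clocks have the same integer parts, the same vanishing fractional parts, and the same order of fractional parts. A region of states also fixes the location.

**Fact 1 ([1, 2]).** *Let $K$ be at least every constant of the automaton and the formula. States in the same $K$-region satisfy the same atomic formulas, have matching actions and resets, and pass through the same sequence of regions as time elapses. Hence each operator of Definition 2 maps unions of regions to unions of regions. This remains true with a separate bound, possibly $\infty$, for each clock.*

### 2.2 The Logics and Modal Equation Systems (MES)

**Definition 2 (Basic formulas).** The basic formulas of $L^{rel}_{\nu,\mu}$ are
$$\psi::= p\mid\neg p\mid \mathsf{tt}\mid\mathsf{ff}\mid u\bowtie d\mid Y\mid\psi\wedge\psi\mid\psi\vee\psi\mid\langle a\rangle\psi\mid[a]\psi\mid z.\psi\mid\exists_\psi(\psi)\mid\forall_\psi(\psi),$$
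where $u\in CX\cup Z$ and $z\in Z$. The logic $L_{\nu,\mu}$ allows the last two operators only in the forms $\exists(\psi):=\exists_{\mathsf{tt}}(\psi)$ and $\forall(\psi):=\forall_{\mathsf{ff}}(\psi)$.

The formula $z.\psi$ evaluates $\psi$ after resetting $z$. The time modalities have the meaning given in [10]:

- $s\models\exists_A(B)$ if some admissible $\delta$ has $s+\delta\models B$ and $s+\delta'\models A$ for all $0\le\delta'<\delta$.
- $s\models\forall_A(B)$ if every admissible $\delta$ has $s+\delta\models B$ or $s+\delta'\models A$ for some $0\le\delta'<\delta$.

We write $\langle-\rangle\psi$ for $\bigvee_a\langle a\rangle\psi$. Implications are used only when the premise is a Boolean combination of clock constraints.

**Definition 3 (MES).** A *modal equation system* is a list $X_1\overset{\sigma_1}{=}\psi_1,\dots,X_r\overset{\sigma_r}{=}\psi_r$ with *parities* $\sigma_i\in\{\mu,\nu\}$ and no free variables. It is solved as a nested fixpoint with the first equation outermost, and it denotes the value of $X_1$. It is *alternation-free* if mutually dependent variables have the same parity. Two MES are *equivalent on* $\mathcal{TA}_n$ if they agree at the initial state of every automaton in $\mathcal{TA}_n$.

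The number of freeze clocks of an MES is $|Z|$, and each may be reset any number of times. Exchanging all operators and parities with their duals gives the *dual* MES, which denotes the complement.

An auxiliary equation $U\overset{\sigma}{=}\chi$ is placed directly after the equation that uses it, so that it acts as the subformula $\sigma U.\chi$. We name shared subformulas in this way, using the parity of the enclosing equation. In particular, we may assume that each right-hand side is an atom, a variable, or one operator applied to variables. The size $|\mathcal M|$ is the number of equations in this *simple form*.

An $L_{\nu,\mu}$ MES has an *evaluation game* on pairs of a state and a subformula. Prover moves at $\vee$, $\langle a\rangle$ and $\exists$, and Refuter moves at $\wedge$, $[a]$ and $\forall$. Freezes and variables have a single move. An atom ends the play according to its truth value, and a player who cannot move loses. Prover wins an infinite play if the first-listed variable among those unfolded infinitely often has parity $\nu$.

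**Fact 2 ([8]).** *A state satisfies a subformula if and only if Prover wins from the corresponding position.* By Fact 1, the game can be played on regions.

## 3 Removing Relativization: A Polynomial Translation

Let $\mathcal M$ have $k$ freeze clocks and put $N=n+k$. During a delay, truth values change only when one of these $N$ clocks is an integer. The formula cannot test this directly, because the constants of the automaton may be far larger than its own. We therefore add freeze clocks $y_1,\dots,y_N$, called *markers*, whose intended values are the fractional parts of the other clocks. Put
$$\mathit{in}:=\bigwedge_i y_i<1,\qquad \mathit{open}:=\bigwedge_i 0<y_i<1,\qquad \mathit{edge}:=\bigwedge_i y_i\le1\ \wedge\ \bigvee_i y_i=1 .$$
We use two abbreviations:
$$\begin{aligned}
\mathrm{Mark}(\psi)&:=M_N, & M_0&:=\psi, & M_i&:=M_{i-1}\vee y_i.M_{i-1},\\
\mathrm{Jump}(\psi)&:=J_N, & J_0&:=\exists(\mathit{in}\wedge\psi), & J_i&:=\exists(\mathrm{Mark}(J_{i-1})).
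\end{aligned}$$
Thus $\mathrm{Mark}$ lets Prover reset any set of markers, and $\mathrm{Jump}$ lets her do so up to $N$ times during a delay.

**Definition 4 (Marker translation).** Let $\mathcal M$ be in simple form. Each equation $X\overset{\sigma}{=}\psi$ is translated as follows.

- If $\psi$ is $\langle a\rangle Y$, $[a]Y$ or $z.Y$, replace $Y$ by $\mathrm{Mark}(Y)$.
- If $\psi$ is $\exists_A(B)$, replace it by $U\wedge\mathrm{Jump}(B)$, where
$$U\overset{\sigma}{=}B\vee\Bigl(\forall(\mathit{in}\to A)\wedge\exists\bigl((\mathit{in}\wedge B)\vee(\mathit{edge}\wedge\mathrm{Mark}(\mathit{in}\wedge U))\bigr)\Bigr).\tag{1}$$
- If $\psi$ is $\forall_A(B)$, replace it by $V$, where
$$\begin{aligned}V\overset{\sigma}{=}\ &\forall(\mathrm{Mark}(\mathit{in}\wedge B))\ \vee\ (B\wedge A)\ \vee\ \bigl(B\wedge\forall(\mathit{open}\to A)\bigr)\\ &\vee\ \forall\bigl((\mathit{in}\to B)\wedge(\mathit{edge}\to\mathrm{Mark}(\mathit{in}\wedge V))\bigr).\end{aligned}\tag{2}$$
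- Otherwise, keep $\psi$.

The operators $\exists$ and $\forall$ of $\mathcal M$ are translated as $\exists_{\mathsf{tt}}$ and $\forall_{\mathsf{ff}}$.

Both new equations have the parity $\sigma$ of the equation that they serve, although one would expect $\mu$ in (1) and $\nu$ in (2). The conjunct $\mathrm{Jump}(B)$ makes a greatest fixpoint safe in (1). The first disjunct of (2), which applies once all clocks have passed all constants, makes a least fixpoint sufficient there.

**Example 1 (Release on an open interval).** In a location without an invariant, $\forall_{x>1}(x\le1)$ holds at $x=0$, although its two arguments never hold together. The third disjunct of (2) covers this case. The rewriting of $\forall_A(B)$ as $\forall(B)\vee\exists_B(A\wedge B)$ in [10, Lemma 1] fails on this example, and we do not use it.

**Theorem 1 (Polynomial elimination).** *Let $\mathcal M$ be an $L^{rel}_{\nu,\mu}$ MES with $k$ freeze clocks. Its marker translation is an $L_{\nu,\mu}$ MES with $n+2k$ freeze clocks and size $O((n+k)^2|\mathcal M|)$ that is equivalent to $\mathcal M$ on $\mathcal{TA}_n$. It is alternation-free if $\mathcal M$ is. It uses only the parities, and mentions only the automaton clocks, that occur in $\mathcal M$.*

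The proof is in Appendix A.

## 4 Using Only $n$ Freeze Clocks

The constants that a formula compares with its own freeze clocks are known in advance. These clocks can therefore be stored in the names of the variables, together with their positions relative to the fractional parts of the automaton clocks. Only the $n$ markers for the automaton clocks remain. In this translation the markers are kept exact by testing $x_i=0$ after every action.

**Theorem 2 (Collapse).** *Every $L^{rel}_{\nu,\mu}$ MES is equivalent on $\mathcal{TA}_n$ to an effectively constructible $L_{\nu,\mu}$ MES with $n$ freeze clocks.*

The construction and its proof are in Appendix B. The result may be exponentially larger than the input and need not be alternation-free.

## 5 The Lower Bound

### 5.1 The Property

Let $\mathcal U$ be the following equation, which mentions no clock:
$$X\overset{\mu}{=}\forall\Bigl([a]X\ \wedge\ [b]\langle c\rangle\,\exists_{[e]\mathsf{ff}}(\langle e\rangle X)\Bigr).\tag{3}$$
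It describes a control problem. The environment performs $a$ and $b$. The controller answers $b$ by $c$, and must then perform $e$ at the first instant at which $e$ is enabled. The equation says that the controller can force this interaction to end.

### 5.2 The Automata

Fix integers $K,H\ge1$, and let $W$ be the guard $\bigwedge_{r=1}^n K-1<x_r<K$.

**Definition 5 (The automata $TA_H$ and $TA'_H$).** The automaton $TA_H$ has *levels* $0,\dots,H$. Level $i$ has locations $p_i^m$, $q_{ij}^m$, $\mathit{good}_{ij}^m$ and $\mathit{bad}_{ij}^m$ for $1\le m\le n$ and $0\le j<i$. The initial location is $p_H^1$. All invariants are true, and no atomic proposition holds anywhere. The edges are:

| Source | Action | Guard | Reset | Target |
|---|---|---|---|---|
| $p_i^m$ with $m<n$ | $a$ | $x_m>0$ | $x_{m+1}$ | $p_i^{m+1}$ |
| $p_i^n$ | $b$ | $W$ | none | every $q_{ij}^m$ |
| $q_{ij}^m$ | $c$ | $W$ | none | $\mathit{good}_{ij}^m$, and every $\mathit{bad}_{ij}^r$ with $r\ne m$ |
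| $\mathit{good}_{ij}^m$ | $e$ | $x_m=K$ | $CX$ | $p_j^1$ |
| $\mathit{good}_{ij}^m$ | $e$ | $x_m>K$ | $CX$ | $p_i^1$ |
| $\mathit{bad}_{ij}^m$ | $e$ | $x_m=K$ | $CX$ | $p_i^1$ |
| $\mathit{bad}_{ij}^m$ | $e$ | $x_m>K$ | $CX$ | $p_j^1$ |

The automaton $TA'_H$ has one more location $q^0$, a $b$-edge from $p_H^n$ to $q^0$, and a $c$-edge from $q^0$ to every $\mathit{bad}_{H,H-1}^{\,r}$. These edges have guard $W$ and no resets.

The $a$-edges give the $n$ clocks distinct values. Taking $e$ at the first possible instant lowers the level from a good location and keeps the level from a bad one. Every $q_{ij}^m$ offers a good choice, whereas $q^0$ offers none. Both automata are timelock-free, and every cycle takes at least one time unit.

**Lemma 1.** *$TA_H$ satisfies $\mathcal U$, and $TA'_H$ does not.*

**Lemma 2.** *For every $L_{\nu,\mu}$ MES $\mathcal N$ with fewer than $n$ freeze clocks there are $K$ and $H$ such that, if $TA_H$ satisfies $\mathcal N$, then so does $TA'_H$.*

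To see the idea of Lemma 2, consider a play that enters $q^0$. Some clock $x_m$ is out of phase with every freeze clock, and it will reach $K$ in less than one time unit. It is too late to bring a freeze clock into phase with it. The formula therefore cannot single out the instant $x_m=K$, and Prover can treat $\mathit{bad}^m$ as if it were $\mathit{good}^m$. The two lemmas together give the lower bound.

**Theorem 3 (Optimality).** *No $L_{\nu,\mu}$ MES with fewer than $n$ freeze clocks is equivalent to $\mathcal U$ on $\mathcal{TA}_n$, even if only non-zeno, timelock-free automata are considered.*

By duality, the same holds for the dual of $\mathcal U$, which belongs to $L^{rel}_\nu$. Hence Theorem 2 is optimal, and so is Theorem 1 for $k=0$. Letting $n$ grow shows that $\mathcal U$ has no $L_{\nu,\mu}$ equivalent over all timed automata.

**Corollary 1 (The freeze-clock hierarchy).** *Let $L_{\nu,\mu}[k]$ consist of the MES with at most $k$ freeze clocks. Up to equivalence on $\mathcal{TA}_n$,*
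$$L_{\nu,\mu}[0]\subsetneq L_{\nu,\mu}[1]\subsetneq\dots\subsetneq L_{\nu,\mu}[n]=L_{\nu,\mu}=L^{rel}_{\nu,\mu}.$$

The proofs are in Appendix C.

## 6 A Cheaper Case: TCTL Formulas

In (3), the recursion continues at an instant where the left argument of the until has just become false. TCTL can be encoded without this feature. It needs only the two forms that [10, Appendix C.3] simplifies for Boolean combinations of atomic propositions. We extend that simplification to arbitrary properties defined outside the current recursion.

**Definition 6 (Anchored MES).** An MES is *anchored* if every time modality other than $\exists$ and $\forall$ has the form $\exists_P(P\wedge\psi)$ or $\forall_P(P\vee\psi)$. Here $P$ is a variable that neither is, nor depends directly or indirectly on, the variable being defined.

**Theorem 4 (One additional clock).** *Every anchored MES $\mathcal M$ with $k$ freeze clocks is equivalent on $\mathcal{TA}_n$ to an $L_{\nu,\mu}$ MES with $k+1$ freeze clocks and size $O((n+k)|\mathcal M|)$. The equivalence holds at every state, and alternation-freeness is preserved.*

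We take TCTL with freeze quantifiers as in [11]. Path quantifiers range over time-divergent runs, and $\varphi\,\mathsf U\,\psi$ requires a position satisfying $\psi$ such that $\varphi\vee\psi$ holds at all earlier positions. An automaton is *timelock-free* if every state starts a divergent run, and *non-zeno* if every run with infinitely many actions diverges.

**Corollary 2.** *On the non-zeno, timelock-free automata of $\mathcal{TA}_n$, every TCTL formula $\varphi$ with $k$ freeze clocks is equivalent to an alternation-free $L_{\nu,\mu}$ MES with $k+1$ freeze clocks and size $O((n+k)|\varphi|)$.*

The proofs are in Appendix D.

## 7 Conclusion

At the initial states of timed automata with $n$ clocks and integer constants, the relativized operators can be replaced by $n$ freeze clocks, and in general by no fewer. Their advantage is uniformity: a single relativized equation can do the work of unrelativized formulas that need more and more clocks. Theorem 1 also lets a model checker for alternation-free $L_{\nu,\mu}$ handle the logic of [10] without changing the automaton. We have not measured the practical cost of the added clocks.

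Two questions remain for future work. Can $n$ freeze clocks and alternation-freeness be obtained together when the given formula has freeze clocks of its own? Does elimination remain possible for the whole logic when formulas must agree at all states?

## Appendix A. Correctness of the Marker Translation

We use the following standard principle for all three translations.

**Lemma 3 (Transfer).** *Consider two systems of monotone equations with the same variables and parities, over complete lattices $D$ and $D'$. Let $R\subseteq D\times D'$ be closed under arbitrary componentwise joins and meets. If corresponding right-hand sides map $R$-related environments to $R$-related values, then the solutions are $R$-related.*

*Proof.* Use induction on the number of equations, allowing free variables with related values. By the induction hypothesis, solving the inner equations turns the two first equations into monotone maps that preserve $R$. Their transfinite approximants, from the bottom or from the top, are related by the closure assumption. Hence their fixpoints are related. The induction hypothesis then applies to the other variables. ∎

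*Proof of Theorem 1.* The abbreviation $\mathrm{Mark}$ has size $O(N)$, and $\mathrm{Jump}$ has size $O(N^2)$. All variables introduced for an equation have the parity of that equation, and no dependency between original variables is added. This gives the syntactic claims.

Fix an automaton in $\mathcal{TA}_n$, and let $K$ bound its constants and those of $\mathcal M$. Below, $s$ is a state over the $N$ clocks $CX\cup Z$. A *marking* is a valuation $\eta\in[0,1)^N$ of the markers. It is *faithful* to $s$ if the fractional part of every clock with value at most $K$ in $s$ is an entry of $\eta$. Put $\Delta(\eta)=1-\max_i\eta_i>0$, and let $\eta\oplus\delta$ be $\eta+\delta$ reduced modulo $1$.

Starting from $\eta$, the formula $\mathit{in}$ holds exactly at the delays in $[0,\Delta)$, and $\mathit{edge}$ holds exactly at delay $\Delta$. The formula $\mathit{open}$ holds exactly on $(0,\Delta)$, together with delay $0$ if no entry of $\eta$ is $0$. If $\eta$ is faithful to $s$, then:

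- **(a)** $\eta\oplus\delta$ is faithful to $s+\delta$.
- **(b)** All $s+\delta$ with $0<\delta<\Delta$ lie in one region. If no entry of $\eta$ is $0$, this region contains $s$.

Claim (a) holds because clocks only grow during a delay. Claim (b) holds because a region can change only when a clock of value at most $K$ reaches or leaves an integer, and by (a) this requires a zero entry in $\eta\oplus\delta$.

Say that a set $A'$ of states with markers *tracks* a union of regions $A$ if the following hold for all $s$ and all markings $\eta$:

- *Soundness:* if $(s,\eta)\in A'$, then $s\in A$.
- *Completeness:* if $s\in A$ and $\eta$ is faithful to $s$, then $(s,\eta)\in A'$.

Tracking is closed under arbitrary unions and intersections, and the zero marking is faithful to the initial state. By Lemma 3, it suffices to show that every translated operator preserves tracking. This is immediate for atoms and Boolean operators.

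**Case 1: actions and freezes.** Resetting markers turns a marking into a marking, which gives soundness. For completeness, suppose that the action or freeze resets some clock. At most $N-1$ clocks are not reset, so at most $N-1$ markers are needed for them. Resetting one of the other markers gives a faithful marking. If no clock is reset, keep the marking.

In the remaining cases let $A'$ track $A$ and let $B'$ track $B$. We prove soundness for the greatest solutions of (1) and (2), and completeness for their least solutions. This covers both parities.

A *step* from $(s,\eta)$ consists of the admissible delay $\Delta(\eta)$ followed by resets of markers that produce a marking. Every infinite sequence of steps has infinite duration. Indeed, some marker reaches $1$ and is reset infinitely often, and these events are at least one time unit apart.

**Case 2: $\exists_A(B)$.**

**Soundness:** Suppose that $(s,\eta)$ satisfies $U\wedge\mathrm{Jump}(B')$. Unfolding (1) produces a sequence of steps, and $A$ holds from the start of each step up to, but not including, its end. If the unfolding stops, it reaches a state in $B$ with $A$ true at all earlier delays. If it never stops, then $A$ holds at all delays, and $\mathrm{Jump}(B')$ supplies an admissible delay into $B$. In both cases $s\in\exists_A(B)$.

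**Completeness:** Let $\eta$ be faithful to $s$, and let $\delta$ witness $s\in\exists_A(B)$. During this delay, reset each marker $y_i$ with $\eta_i+\delta\ge1$ at time $\delta-(\eta\oplus\delta)_i$. This needs at most $N$ stops and ends in $(s+\delta,\eta\oplus\delta)$, which lies in $B'$ by (a). So $\mathrm{Jump}(B')$ holds.

For $U$, use induction on the finite number of $\delta'\in(0,\delta]$ such that $\eta\oplus\delta'$ has a zero entry. If $\delta=0$, the disjunct $B'$ holds. Otherwise $A$ holds at $s$ and at some delay in $(0,\Delta)$. By (b) it holds throughout $[0,\Delta)$, so $\forall(\mathit{in}\to A')$ holds by (a). If $\delta<\Delta$, then $\mathit{in}\wedge B'$ holds at delay $\delta$. If $\delta\ge\Delta$, take a step to $(s+\Delta,\eta\oplus\Delta)$ and apply the induction hypothesis with witness $\delta-\Delta$.

**Case 3: $\forall_A(B)$.**

**Soundness:** Each of the first three disjuncts of (2) implies $\forall_A(B)$. The first gives $B$ at all admissible delays. The second and third give $B$ at delay $0$, and give $A$ strictly before every positive admissible delay.

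The fourth disjunct gives $B$ on the admissible part of $[0,\Delta)$. If $\Delta$ is not admissible, we are done. Otherwise it gives a step to a state satisfying $V$, and it suffices to establish $\forall_A(B)$ there. If this continues forever, then $B$ holds at all delays.

**Completeness:** Let $s\in\forall_A(B)$, so that $s\in B$, and let $\eta$ be faithful to $s$. Use induction on the number of iterations of $(s,\eta)\mapsto(s+\Delta,\eta\oplus\Delta)$, ignoring invariants, after which all clocks of $s$ exceed $K$. This number is finite, since at most $N$ iterations end in each half-open unit interval.

If the number is $0$, then all time successors of $s$ lie in the region of $s$, and every marking is faithful to them. The first disjunct holds, by resetting all markers.

Otherwise there are three possibilities.

- If $s\in A$, the second disjunct holds.
- If $A$ holds at an admissible delay in $(0,\Delta)$, the third disjunct holds by (a) and (b).
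- If $A$ fails on the admissible part of $[0,\Delta)$, then $B$ holds there. Moreover, $s+\Delta\in\forall_A(B)$ if $\Delta$ is admissible. The fourth disjunct holds by (a) and the induction hypothesis. ∎

## Appendix B. Proof of the Collapse

*Proof of Theorem 2.* Let $\mathcal M$ be in simple form, with freeze clocks $Z$ and constants at most $K_0$. Call a clock *active* if it belongs to $CX$, or if it belongs to $Z$ and has value at most $K_0$. The *profile* of a valuation records:

- the active clocks, and the integer parts of the active freeze clocks;
- which active clocks are integers, and the order of their fractional parts.

There are finitely many profiles, and they do not depend on the automaton in $\mathcal{TA}_n$. A profile $\rho$ determines the profile $\rho[\lambda:=0]$ after a reset and the next profile $\rho^+$ reached by letting time pass.

A *cell* is given by a location, a profile, and the integer parts of the automaton clocks. Cells are the regions for the bounds $\infty$ on $CX$ and $K_0$ on $Z$. By Fact 1, $\mathcal M$ can be evaluated on cells.

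**Step 1: reducing delays to a next-cell operator.** A cell is *thin* if some active clock is an integer. A delay passes alternately through thin cells, which last for an instant, and other cells, which last for an open interval (half-open if the delay starts inside it). Let $\bigcirc Y$ hold in a cell if the next cell satisfies the invariant and belongs to $Y$. Then
$$\exists_A(B)=B\ \vee\ \mu U.\Bigl(\bigl(B\wedge(\mathit{thin}\vee A)\bigr)\vee(A\wedge\bigcirc U)\Bigr).\tag{4}$$
Indeed, a witness in a later cell requires $A$ in all preceding cells. It requires $A$ in its own cell exactly when that cell is not thin. Replace every time modality of $\mathcal M$, including $\exists$ and $\forall$, by (4) or its dual, and return to simple form.

**Step 2: moving profiles into variables.** The new MES has the freeze clocks $y_1,\dots,y_n$. For $\lambda\subseteq CX$, let $y_\lambda.\psi$ reset all $y_i$ with $x_i\in\lambda$. Replace each equation for $X$ by a block of equations for variables $X^\rho$, one for each profile, all with the parity of $X$. Such a block is a single fixpoint over profile-indexed families of sets. The right-hand side for $X^\rho$ is obtained as follows.

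- Constraints on $Z$, the predicate $\mathit{thin}$ and its negation are evaluated in $\rho$. Other atoms and the Boolean operators are kept, with each $Y$ replaced by $Y^\rho$.
- $z.Y$ becomes $Y^{\rho[z:=0]}$.
- In $\langle a\rangle Y$ and $[a]Y$, the variable $Y$ becomes
$$\bigvee_{\lambda\subseteq CX}\Bigl(\bigwedge_{x\in\lambda}x=0\ \wedge\bigwedge_{x\in CX\setminus\lambda}x>0\ \wedge\ y_\lambda.Y^{\rho[\lambda:=0]}\Bigr).$$
- $\bigcirc Y$ becomes one of three formulas, where $\mathit{open}$ and $\mathit{edge}$ refer to $y_1,\dots,y_n$:
  1. $\exists(\mathit{open}\wedge Y^{\rho^+})$, if some automaton clock is an integer in $\rho$;
  2. $\exists(\mathit{edge}\wedge y_\lambda.Y^{\rho^+})$, if the set $\lambda$ of automaton clocks that are integers in $\rho^+$ is nonempty;
  3. $Y^{\rho^+}$ otherwise.
- The dual of $\bigcirc$ is treated in the same way, with $\forall(\cdot\to\cdot)$ in place of $\exists(\cdot\wedge\cdot)$.

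Cases 1 and 2 exclude each other, because consecutive cells are never both thin.

**Correctness:** Let $t$ be a state over $CX\cup\{y_1,\dots,y_n\}$. Call $(t,\rho)$ *consistent* if each $y_i$ equals the fractional part of $x_i$, and $\rho$ describes the automaton clocks of $t$ correctly. A consistent pair determines a cell $h(t,\rho)$. Relate a set $A$ of cells to a family $(A^\rho)_\rho$ if, for all consistent pairs,
$$t\in A^\rho\iff h(t,\rho)\in A.$$
This relation is closed under unions and intersections. Atoms, Boolean operators and freezes preserve it by construction.

For actions, $t$ and $h(t,\rho)$ enable the same edges. After an edge, the only applicable $\lambda$ is the set of automaton clocks that are $0$. A clock in $\lambda$ that the edge did not reset was already $0$. So resetting $y_\lambda$ and passing to $\rho[\lambda:=0]$ gives a consistent pair for the correct successor cell.

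For $\bigcirc$ and its dual, consider the three cases. In case 1, every delay satisfying $\mathit{open}$ gives, with $\rho^+$, a consistent pair for the next cell. In case 2, the unique delay satisfying $\mathit{edge}$ does so after $y_\lambda$ is reset. In both cases these delays are admissible exactly when the next cell satisfies the invariant. In case 3, the two cells agree on the automaton clocks. The next cell therefore satisfies the invariant and equals $h(t,\rho^+)$.

By Lemma 3 the solutions are related. The initial state is consistent with the profile $\rho_0$ of the zero valuation. Listing $X_1^{\rho_0}$ first in its block gives the required MES. ∎

## Appendix C. Proof of the Lower Bound

### C.1 The Property Separates the Automata

*Proof of Lemma 1.* In $TA_H$, every state with location $p_i^m$ satisfies $X$. We use induction on $i$, and within a level on $n-m$. For $m<n$, the only edge is the $a$-edge to $p_i^{m+1}$. From $p_i^n$, a $b$-edge leads to some $q_{ij}^r$ with $W$ true. Take the $c$-edge to $\mathit{good}_{ij}^r$ and wait until $x_r=K$. The action $e$ is disabled before that instant, and at that instant it leads to $p_j^1$ with $j<i$.

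In $TA'_H$, start in the initial state and take the $a$-edges at intervals of $1/(2n)$. Let $S$ consist of the $n$ states in which $p_H^1,\dots,p_H^n$ are entered. Interpret $X$ as the complement of $S$. We claim that the right-hand side of (3) then fails throughout $S$.

For the first $n-1$ states, this is witnessed by the next $a$-edge. From the last state, delay $K-3/4$, so that $W$ holds, and take the $b$-edge to $q^0$. Every $c$-successor has a location $\mathit{bad}_{H,H-1}^{\,r}$. There the only possible witness for the relativized modality is the instant $x_r=K$. At that instant $e$ leads to the initial state, which is in $S$.

Thus the complement of $S$ is a pre-fixpoint, and the least fixpoint omits the initial state. ∎

### C.2 Choosing the Height

Fix an $L_{\nu,\mu}$ MES $\mathcal N$ with fewer than $n$ freeze clocks. Choose $K$ so that all its constants are at most $K-1$. All games below are played on $K$-regions. The *freeze region* of a state is the $K$-region of its freeze clocks alone. Note that the constraints of $\mathcal N$ cannot distinguish values of an automaton clock above $K-1$.

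The *type* $\tau_i$ is the set of pairs $(\zeta,\psi)$ such that the subformula $\psi$ of $\mathcal N$ holds in $TA_H$ at location $p_i^1$, with all automaton clocks $0$ and freeze region $\zeta$. It does not depend on $H\ge i$, because no edge raises the level. There are finitely many possible types.

**Lemma 4.** *There is $H\ge1$ with $\tau_H=\tau_{H-1}$.*

*Proof.* Let $T_i=\{\tau_j:j<i\}$. We show that $T_i$ determines $\tau_i$.

A play that leaves level $i$ enters some $p_j^1$ with all automaton clocks $0$. Stop the play there and award it according to $\tau_j$. By Fact 2, this does not change the winner of any position.

Suppose that $T_i=T_{i'}$. Relate $p_i^m$ to $p_{i'}^m$. Whenever $\tau_j=\tau_{j'}$, relate $q_{ij}^m$ to $q_{i'j'}^m$, and do the same for the good and bad locations. Together with equality of regions and formulas, this is a bisimulation between the two stopped games, and it preserves their outcomes. Hence $\tau_i=\tau_{i'}$.

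The chain $T_0\subseteq T_1\subseteq\cdots$ lies in a finite set. So $T_{H-1}=T_H$ for some $H$, and then $\tau_{H-1}=\tau_H$. ∎

Fix this $H$. From now on we omit the subscripts $H,H-1$ from $q^m$, $\mathit{good}^m$ and $\mathit{bad}^m$. Call a state *$m$-ready* if its location is $\mathit{good}^m$ or $\mathit{bad}^m$, all automaton clocks exceed $K-1$, and $x_m\ge K$.

**Lemma 5.** *In $TA_H$, two $m$-ready states with the same freeze region satisfy the same subformulas of $\mathcal N$.*

*Proof.* In an $m$-ready state exactly one edge is enabled. It has action $e$, resets $CX$, and leads to $p_H^1$ or $p_{H-1}^1$. Stop the play after this edge and award it according to the common type $\tau_H=\tau_{H-1}$.

Delays and freezes preserve readiness. There are no invariants, so Fact 1, applied to the freeze clocks alone, lets us match delays and freezes between the two states while keeping their freeze regions equal. The states also agree on all atoms of $\mathcal N$. The stopped games are therefore bisimilar. ∎

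### C.3 Transferring a Winning Strategy

*Proof of Lemma 2.* Take $K$ and $H$ as above, and suppose that Prover has a winning strategy for $\mathcal N$ on $TA_H$. She conducts the *real* play on $TA'_H$ while maintaining a *shadow* play on $TA_H$ that follows this strategy. Refuter's moves are transferred from the real play to the shadow play, and Prover's moves are transferred in the other direction. The two plays always have the same current formula, and every shadow position is winning for Prover.

We use the following condition on a region with $x_m\le K$:

> $(*_m)$ No freeze clock with value at most $K$ has the same fractional part as $x_m$.

Delays preserve $(*_m)$ as long as $x_m\le K$. Freezes preserve it when $K-1<x_m<K$, because $x_m$ is then not an integer.

The two plays are kept in one of four modes. In modes 2–4, all automaton clocks exceed $K-1$ in both plays.

| Mode | Real location | Shadow location | Conditions |
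|---|---|---|---|
| 1 | any location of $TA_H$ | the same | equal regions |
| 2 | $q^0$ | $q^m$ | equal regions, and $(*_m)$ if $x_m<K$ |
| 3 | $\mathit{bad}^m$ | $\mathit{good}^m$ | equal regions, $x_m<K$, and $(*_m)$ |
| 4 | $\mathit{bad}^m$ with $x_m=K$ | $\mathit{good}^m$ with $x_m>K$ | equal freeze regions |

The simulation may also reach an *exit*. This means that both states are $m$-ready with equal freeze regions, and the real state is at $\mathit{bad}^m$ with $x_m>K$. By Lemma 5, the real position is then winning in $TA_H$. Its only edge, now or after a delay, leads to level $H-1$. The two automata therefore agree on everything reachable from it. So the position is winning in $TA'_H$, and Prover switches to a winning strategy.

The plays start in mode 1. Boolean moves, unfoldings and freezes are copied, and this preserves each mode. It remains to transfer delays and actions.

**Mode 1.** Every move is copied, except when Refuter takes the new $b$-edge to $q^0$. Every entry into $p_H^1$ resets $CX$, so the $a$-edges have established $x_1>x_2>\dots>x_n$. Since $W$ holds, these clocks have $n$ distinct fractional parts. There are fewer than $n$ freeze clocks, so $(*_m)$ holds for some $m$. Let Refuter take the $b$-edge to $q^m$ in the shadow play. This gives mode 2.

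**Mode 2.** Delays are copied. The $c$-edges of the two locations all have guard $W$. For $r\ne m$, match the two edges to $\mathit{bad}^r$, which gives mode 1. Match the real edge to $\mathit{bad}^m$ with the shadow edge to $\mathit{good}^m$, which gives mode 3.

**Mode 3.** No action is enabled. A delay ending with $x_m<K$ is copied and preserves the mode. A delay ending with $x_m>K$ is copied and gives an exit.

Now consider a delay ending with $x_m=K$. By $(*_m)$, no freeze clock of value at most $K$ is an integer at that instant. A slightly longer delay therefore ends with $x_m>K$ in the same freeze region. Use the longer delay in the other play. If the move was Refuter's, the shadow play takes the longer delay, and we reach mode 4. If it was Prover's, the real play takes the longer delay, and we reach an exit.

**Mode 4.** Match a delay in either play with a delay leading to the same freeze region in the other. The shadow play still has $x_m>K$. If the real play still has $x_m=K$, we remain in mode 4, and otherwise we reach an exit. The only enabled edge in each play is an $e$-edge to $p_H^1$ that resets $CX$. Taking these edges gives equal regions, and hence mode 1.

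In every mode the two states satisfy the same atoms of $\mathcal N$. Every real move of Refuter and every shadow move of Prover has been matched. If no exit occurs, the two plays therefore have the same sequence of formulas and the same winner. So Prover wins on $TA'_H$. ∎

*Proof of Corollary 1.* The equalities follow from Theorem 2. Let $k<n$, and let $\mathcal N$ be the marker translation of $\mathcal U$ for $\mathcal{TA}_{k+1}$. It has $k+1$ freeze clocks and mentions no automaton clock. Suppose that it is equivalent on $\mathcal{TA}_n$ to some $\mathcal N'\in L_{\nu,\mu}[k]$.

An automaton in $\mathcal{TA}_{k+1}$ becomes one in $\mathcal{TA}_n$ if we add clocks that are reset exactly when $x_1$ is. Replacing these clocks by $x_1$ in $\mathcal N'$ thus gives an MES with at most $k$ freeze clocks that is equivalent to $\mathcal U$ on $\mathcal{TA}_{k+1}$. This contradicts Theorem 3. ∎

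## Appendix D. Anchored Systems and TCTL

*Proof of Theorem 4.* Append the dual of $\mathcal M$, which is also anchored, so that every variable $P$ has a complement $\overline P$. Process the strongly connected components of the dependency graph from the bottom up, each together with its dual. When we reach $\exists_P(P\wedge\psi)$, the variables $P$ and $\overline P$ have already been translated. They can be treated as fixed complementary unions of regions.

Let $w$ be a new freeze clock, put $N=n+k$, and define
$$D_0:=\mathsf{tt},\qquad D_1:=\exists(w\le1\wedge\overline P),\qquad D_{j+1}:=\exists\bigl(\overline P\wedge\exists(P\wedge D_j)\bigr)\quad(j\ge1).$$
Let $\overline{D_j}$ be the dual of $D_j$. In an equation of parity $\sigma$, replace $\exists_P(P\wedge\psi)$ by $U\wedge\exists(P\wedge\psi)$, where
$$U\overset{\sigma}{=}w.\bigvee_{j=0}^{N+2}\Bigl(\overline{D_{j+1}}\wedge\exists\bigl(w\le1\wedge P\wedge D_j\wedge(\psi\vee(w=1\wedge U))\bigr)\Bigr).\tag{5}$$
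Treat $\forall_P(P\vee\psi)$ dually.

Start a delay with $w=0$. For an admissible $\delta\le1$, let $r(\delta)$ be the number of maximal intervals of admissible delays in $[\delta,1]$ on which $P$ fails. Then $D_j$ holds at delay $\delta$ if and only if $r(\delta)\ge j$.

At most $N$ delays in $(0,1)$ make one of the original clocks an integer. Hence $[0,1]$ splits into at most $2N+3$ points and open intervals, each within one region. It follows that $r(0)\le N+2$.

If $P$ holds at $\delta$, then it holds throughout $[0,\delta]$ exactly when $r(\delta)=r(0)$. Since $r$ is nonincreasing, this means that $r(0)\le j\le r(\delta)$ for some $j\le N+2$. So (5) says that $P$ holds throughout some admissible $[0,\delta]$ with $\delta\le1$, and that either $\psi$ holds at $\delta$, or $\delta=1$ and $U$ holds there.

The least solution of (5) is therefore $\exists_P(P\wedge\psi)$. The greatest solution adds only states from which all delays are admissible and satisfy $P$. At such states, $\exists(P\wedge\psi)$ implies $\exists_P(P\wedge\psi)$. Thus the replacement is correct for either parity.

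The replacement does not depend on the incoming value of $w$, provided that its arguments do not. So the same clock $w$ serves all replacements. Lemma 3 applies, with each set related to its extension by arbitrary values of $w$. Each replacement has size $O(N)$. The only new dependencies between old variables lead to components processed earlier, so alternation-freeness is preserved. ∎

*Proof of Corollary 2.* We use a variant of the usual fixpoint encoding of TCTL [9, 11]. TCTL formulas are constant on regions. A divergent run satisfies $\varphi\,\mathsf U\,\psi$ exactly when its sequence of regions satisfies the discrete until. Hence the untimed identity
$$\mathsf A[\varphi\,\mathsf U\,\psi]\equiv\neg\mathsf E[\neg\psi\ \mathsf U\ (\neg\varphi\wedge\neg\psi)]\wedge\neg\mathsf{EG}\neg\psi$$
remains valid. Negation is handled by keeping the dual of every equation. The remaining operators are given by
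$$\begin{aligned}
\mathsf E[\varphi\,\mathsf U\,\psi]:\quad& Y\overset{\mu}{=}\exists_P\bigl(P\wedge(\psi\vee\langle-\rangle Y)\bigr),\quad\text{where $P$ names }\varphi\vee\psi,\\
\mathsf{EG}\,P:\quad& Y\overset{\nu}{=}\exists_P(P\wedge\langle-\rangle Y)\ \vee\ \forall\bigl(P\wedge w'.\exists(w'\ge1)\bigr).
\end{aligned}$$

The first equation describes a finite run that stays in $P$ and reaches $\psi$. By timelock-freeness, it extends to a divergent run. The second describes a run that stays in $P$ and either has infinitely many actions or ends in an infinite delay. Since the automaton is non-zeno, these are exactly the divergent runs that stay in $P$.

The resulting MES is anchored, alternation-free and of linear size, so Theorem 4 applies. The subformula $w'.\exists(w'\ge1)$ and its dual contain no variables and no other clocks. We may therefore rename $w'$ to the clock $w$ of that theorem, which leaves $k+1$ freeze clocks. ∎
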